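# The Cost of Changes That Preserve the Optimal Policy in Piecewise-Stationary Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lin, Hsieh and Huang (2026) handle piecewise-stationary restless bandits by restarting a stationary solver at every detected change. Their overhead bound grows as $\sqrt{MT}$ for $M$ segments and horizon $T$. With independent rewards one can do better: if the best of $K$ arms is constant on each of $N$ phases, regret $\tilde O(\sqrt{KNT})$ is attainable however large $M$ is.

We show that this improvement is impossible for restless arms. Suppose the optimal policy is constant on each of $N$ phases. For $K\ge3$, $KN\le T$ and $N\le M\le T/\log_2^2(2T)$, every algorithm has worst-case dynamic regret
$$\Omega\big(\sqrt{KNT}+(KNMT)^{1/3}\big).$$
This holds with two-state arms of mixing time 3, even if the kernels and all change points are known.

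For known, time-invariant kernels and obliviously chosen rewards, we match this rate up to a factor polynomial in $K$, the number of states, the mixing time and $\log T$. The algorithm is given $N$ but not $M$. By contrast, when $KM\le T$, restarting any solver at the true change points can cost $\Omega(\sqrt{KMT})$ even with $N=1$.

## 1 INTRODUCTION

In a restless multi-armed bandit (RMAB), each arm is a Markov chain that moves whether or not it is pulled. The learner sees only the state of the arm it pulls. Channel access is the standard example: a radio senses one channel at a time and uses what it sees to choose the next. The optimal policy usually moves between arms and can earn much more than any fixed arm.

Rewards in such systems rarely stay constant. Li et al. (2026) study the piecewise-stationary problem (PS-RMAB), combining a stationary solver with a change detector and diminishing exploration. They state a bound of $\tilde O(\sqrt{LMKT})$, where $L$ is the mixing time, on the excess regret over an oracle that restarts the solver at the true change points. Their algorithm and their oracle both start over at every change. Yet many changes call for no response. Interference that lowers several channels equally may leave the optimal policy as it was.

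For one-state arms such changes are free. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) bound regret by the number of changes of the best arm, and Li et al. mention these methods as possibly applicable to restless bandits. The methods draw a fresh random arm in each round, so that a drift shared by two arms cancels when they are compared. This looks equally feasible with restless arms, since pulls do not affect the chains and moving between arms carries no fee. However, moving to a new arm gives up what the learner knows about the state of the old one. We determine the consequences for regret.

**A lower bound.** With $N$ phases and $M$ segments, regret $\Omega(\sqrt{KNT}+(KNMT)^{1/3})$ is unavoidable in the range stated in the abstract (Theorem 4.1). No logarithm is lost. A single policy can thus be optimal throughout while the regret is $\tilde\Omega(T^{2/3})$.

**A matching algorithm.** For arbitrary known, time-invariant ergodic kernels, we attain the same dependence on $N$, $M$ and $T$, up to logarithms, against the unrestricted optimal policy (Theorem 4.2). For fixed numbers of arms and states and fixed mixing time, the one-state rate therefore survives in the worst case only up to about $\sqrt{NT}$ changes.

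**The price of restarting.** For every base solver and $KM\le T$, the segment oracle has regret $\Omega(\sqrt{KMT})$ on some one-phase environment (Corollary 4.4). For example, take $N=1$ and $M=T^{4/5}$. The optimal exponent of $T$ is $1/2$ for one-state arms and $3/5$ for restless arms with known kernels. Restarting gives at least $9/10$.

The lower bound concerns standard dynamic regret, not excess regret. The upper bound needs $N$, is not claimed to be computationally efficient, and covers unknown kernels only when a suitable list of policies is supplied.

### 1.1 Related Work

**Restless Bandit Problem.** Ortner et al. (2012) prove $\tilde O(\sqrt T)$ regret against the optimal policy in stationary environments, with a lower bound of the same order in $T$. To our knowledge, no earlier result for restless bandits separates the number of changes from the number of changes of the optimal policy. We use none of the theorems of Li et al. (2026).

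**Piecewise-Stationary Bandits.** Generic wrappers such as those of Wei and Luo (2021) and Huang et al. (2025) have guarantees of order $\sqrt{MT}$. For one-state arms, $\tilde O(\sqrt{KNT})$ follows from Auer et al. (2002) when $N$ is known. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) remove that knowledge.

**Bandits with Switching Costs.** The closest earlier argument is the $\tilde\Omega(K^{1/3}T^{2/3})$ bound of Dekel et al. (2014); see also Amir et al. (2022) and Gan (2026). That model charges explicitly for switching, and its rewards may change in every round. We borrow the multi-scale random walk of Dekel et al., their counting argument and their truncation of the number of switches. We add an analysis for long noisy segments, and a proof that uncontrolled two-state arms impose a switching cost on every policy.

**Algorithmic Tools.** Our algorithm uses Fixed Share (Herbster and Warmuth, 1998), barycentric spanners (Awerbuch and Kleinberg, 2008), $L^1$ sensitivities (Langberg and Schulman, 2010) and randomly timed switchbacks (Bojinov et al., 2023). It follows a simulated system until the real one couples with it, an idea also used by Hong et al. (2023). Its estimator modifies translation-invariant Haar thresholding (Donoho and Johnstone, 1994; Coifman and Donoho, 1995) to be one-sided while still preserving sums exactly.

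## 2 PROBLEM FORMULATION

There are $K$ independent ergodic Markov chains with time-invariant kernels $P_k$, started in stationarity. Each has at most $S$ states and mixing time at most $L$, at total variation distance $1/8$. In round $t$ the learner pulls $A_t$, observes the state $s_{A_t,t}$ and receives $X_t\in[0,1]$. Throughout, $T\ge3$.

The horizon is divided into at most $M$ *segments*. Each reward is drawn independently from a law determined by the segment, the arm and its state. We write $r_t(k,s)$ for its mean. The segments and laws are fixed before play begins.

A *belief* $b=(b_k)_k$ lists the conditional laws of the current states. After arm $k$ shows state $s$, the entry $b_k$ becomes $P_k(s,\cdot)$ and every other entry $b_j$ becomes $b_jP_j$. For a fixed table $r$, let $V_n(b)$ be the optimal expected reward over $n$ rounds, and let $g(r)=\lim_n V_n(b)/n$. With $g_t=g(r_t)$, the dynamic regret is
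$$\mathcal R(T)=\sum_{t=1}^T g_t-\mathbb E\sum_{t=1}^T X_t .$$

A *steady play* is a stationary sequence of beliefs, arms and observed states that obeys these dynamics. That is, given the past, the current belief and the current arm, the observed state is drawn from that arm's belief, and the belief is then updated as above. Its *frequency vector* $\phi(k,s)$ is the probability of pulling $k$ and seeing $s$ in a given round. Let $\Phi$ be the set of frequency vectors. Lemma 4.7 shows that $g$ is well defined and that
$$g(r)=\max_{\phi\in\Phi}\langle\phi,r\rangle .$$

A *phase* is a run of consecutive segments whose tables have a common maximizer in $\Phi$. This is the case whenever one policy that acts on observed states alone is average-reward optimal in all of them. We assume that the horizon splits into at most $N$ phases. For $S=1$, a phase is a run of segments with a common best arm.

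The *segment oracle* of a base solver starts a fresh copy of it, with no earlier data, at each change point. The *excess regret* of Li et al. is the learner's regret minus this oracle's regret.

## 3 PROPOSED FRAMEWORK: RANDOMLY TIMED COMPARISONS

The framework never tries to detect a change. It compares two policies by passing from one to the other at a random time and estimating the reward level on each side.

### 3.1 A Sum-Preserving Estimator

A single reward is too noisy an estimate of the level, while a long average may cross change points. The following estimator adapts its scale without becoming biased on average over time.

Let $x$ be a real sequence on the circle $\mathbb Z_C$, let $w\le C/2$ be a power of two, and let $\lambda>0$. Write $\operatorname{clip}_z$ for projection onto $[-z,z]$. Define
$$\bar x_{u,v}=\frac1v\sum_{j=0}^{v-1}x_{u+j},\qquad d_{u,v}(x)=\frac{\bar x_{u,v}-\bar x_{u+v,v}}2,\qquad e_{u,v}=\operatorname{clip}_{\lambda/\sqrt v}\big(d_{u,v}(x)\big),$$
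$$\Psi_u(x)=x_u-\sum_{v=1,2,4,\dots,w/2}\Big(e_{u,v}-\frac1w\sum_{j=0}^{w-1}e_{u+j,v}\Big).\tag{1}$$
Subtracting $e_{u,v}$ removes the noise at scale $v$. Adding back its long average restores the sum over $u$. The value $\Psi_u$ uses only $x_u,\dots,x_{u+2w-2}$. We write $\Psi^-_u$ for the mirror image, which reads backward from $u$.

### 3.2 Policies and Designs

Fix an integer $\ell\ge\ell_0:=L\lceil2S\ln(KT^{10})\rceil$. A policy $\pi$ *settles* if it has an associated steady play with the following property. Started at any round, and conditionally on the learner's history, the arms and states that $\pi$ produces after its first $\ell$ rounds are within total variation $T^{-10}$ of those of the steady play. We write $\phi_\pi$ for the frequency vector of that play.

The algorithm keeps a distribution $p$ on a finite set $\Pi$ of settling policies, with $\min p\ge1/(T|\Pi|)$. Write $E_pf=\sum_\pi p(\pi)f(\pi)$.

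An *$(n,\beta)$-design* for $p$ consists of at most $n$ probe policies $\pi_j\in\Pi$, weights $\alpha_j>0$ with $\sum_j\alpha_j\le1/4$, and coefficients $c_j(\pi)$ such that:

- **(D1)** $\phi_\pi=\sum_jc_j(\pi)\phi_{\pi_j}$ for every $\pi\in\Pi$.
- **(D2)** $\sum_j\alpha_jf(\pi_j)\le E_pf$ whenever $f(\pi)$ is linear in $\phi_\pi$ and nonnegative on $\Pi$.
- **(D3)** For all reals $G_j$, the function $\hat G(\pi)=\sum_jc_j(\pi)G_j$ satisfies $|\hat G|\le\beta\max_j|G_j|$ and $E_p\hat G^2\le\beta\sum_j\alpha_jG_j^2$.

Probing every policy, with $\alpha_j=p(\pi_j)/4$ and $c_j(\pi)=\mathbf 1\{\pi=\pi_j\}$, gives a $(|\Pi|,4)$-design. This design needs no knowledge of the kernels.

### 3.3 Main Algorithm

A *cycle* has two halves of $C/2$ rounds, each preceded by $\ell$ warm-up rounds. Here $C\ge8n\ell$ is even. We identify the rounds of the two halves with $\mathbb Z_C$. A cycle is played as follows.

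1. Draw a reference policy $I\sim p$.
2. For each $j$, lay out a stretch of $\ell+\lceil\alpha_jC\rceil$ positions for $I$, followed by an equally long stretch for $\pi_j$. These take at most $C$ positions. Any remainder is one more stretch for $I$.
3. Rotate the layout by a uniform element of $\mathbb Z_C$ and play it. Each stretch starts its policy afresh. Each warm-up starts afresh the policy of the next position, and that run continues into the half.
4. Let $u$ be the last position before probe $j$. Using the observed rewards, set $G_j=\Psi_{u+\ell+1}-\Psi^-_u$. The window $w_j$ is the largest power of two with $2w_j-1\le\lceil\alpha_jC\rceil$.
5. Return $\hat G(\pi)=\sum_jc_j(\pi)G_j$.

Set $\lambda=24\ell\sqrt{\ln T}$, $\Gamma=\ln(T|\Pi|)$ and $\kappa=c_0\ell^2\ln^3T$, where $c_0$ is a large absolute constant.

> **Algorithm 1.** Run one *epoch* for each guess $R=2^i\sqrt{nNT}$, $i=0,1,\dots$, until round $T$. If $R>T$, play arbitrarily to the end. Otherwise:
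>
> 1. Set $C=2\lceil4n\ell T/R\rceil$, $\eta=nNT/(2\beta\kappa R^2)$, $Q=0$, and let $p$ be uniform.
> 2. Play a cycle with an $(n,\beta)$-design for $p$, and add $\eta^2E_p\hat G^2$ to $Q$.
> 3. Replace $p$ by $p'(\pi)=\big(1-\frac1T\big)\dfrac{p(\pi)e^{\eta\hat G(\pi)}}{E_pe^{\eta\hat G}}+\dfrac1{T|\Pi|}$.
> 4. If $Q>24N\Gamma$, end the epoch. Otherwise return to step 2.

## 4 REGRET ANALYSIS

We state the results and the lemmas behind them. Appendix A contains the proofs.

**Theorem 4.1 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $K\ge3$, $KN\le T$ and $N\le M\le T/\log_2^2(2T)$. For every algorithm there is an environment with $S=2$, $L=3$, at most $M$ segments and at most $N$ phases on which
$$\mathcal R(T)\ge c\big(\sqrt{KNT}+(KNMT)^{1/3}\big).$$
This holds even if the algorithm is told the kernels, the change points and the phase boundaries.

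In these environments every change shifts an arm's stationary mean by at least $2^{-11}$. All segments have the same length, at least $\lfloor T/M\rfloor$, except that the last may be longer. They therefore satisfy the mean-shift assumption of Li et al. They also satisfy the segment-length assumption of that paper when $T/M=\Omega(K\log^2(KT))$.

**Theorem 4.2 (Upper bound).** Algorithm 1, given $N$ but neither $M$ nor the change points, has the following guarantees.

(a) If the kernels are known, $\Pi$ and the designs can be chosen so that
$$\mathcal R(T)\le\operatorname{poly}(K,S,L,\log T)\,\big(\sqrt{NT}+(NMT)^{1/3}\big).$$

(b) Let the kernels be unknown. Suppose the algorithm is given $\ell\ge\ell_0$ and $J$ settling policies, and that each phase has a common maximizer among their frequency vectors. Then
$$\mathcal R(T)=O\Big(\ell^3\ln^3T\,\ln(JT)\,\big(\sqrt{JNT}+(JNMT)^{1/3}\big)\Big).$$

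The environments of Theorem 4.1 satisfy (b) with $J=K-1$ and $\ell=O(\log T)$. On that family, the dependence on $K$ is thus tight as well.

**Corollary 4.3 (Minimax rate).** Fix $K\ge3$, $S\ge2$ and $L\ge3$. With known kernels, in the range of Theorem 4.1, the minimax regret is $\tilde\Theta(\sqrt{NT}+(NMT)^{1/3})$.

**Corollary 4.4 (Restarting).** Let $K\ge3$ and $KM\le T$. For every base solver there is a one-phase environment with $M$ segments, $S=2$ and $L=3$ on which its segment oracle has regret $\Omega(\sqrt{KMT})$. If $M$ exceeds a fixed polynomial in $\log T$, then Algorithm 1, given the kernels and $N=1$, can be run so that its excess regret there is $-\Omega(\sqrt{KMT})$.

### 4.1 Two-State Lower Bound

**Arms.** Label the arms $0,1,\dots,J$, where $J=K-1$. Each has states $\{0,1\}$ and kernel
$$P=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix}.$$
The stationary law is $(2/3,1/3)$ and the mixing time is 3. Arm 0 always pays $1/2$. Arm $k\ge1$ in state $s$ pays a Bernoulli reward with mean
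$$\tfrac14+\tfrac s2+y_{k,t},\qquad y_{k,t}\in[0,a],\quad a=2^{-9}.$$
Put $y_{0,t}=0$. Let $B_t$ be the last nonzero arm pulled in rounds $1,\dots,t$, or $0$ if there is none. A *switch* is a round with $B_t\ne B_{t-1}$. Let $Z$ be the number of switches.

**Lemma 4.5 (Implicit switching cost).** There are $\phi_1,\dots,\phi_J\in\Phi$, not depending on $y$, such that $\phi_k$ is optimal for $r_t$ whenever $k$ maximizes $y_{k,t}$. For every fixed array $y$ and every algorithm,
$$\mathcal R(T)\ge\mathbb E\Big[\frac23\sum_{t=1}^T\big(\max_ky_{k,t}-y_{B_t,t}\big)+\frac Z{128}\Big].\tag{2}$$

**Changes.** Use $N$ phases, each with $m=\lfloor M/N\rfloor$ segments of length $\tau=\lfloor T/(Nm)\rfloor$. A phase then has length $T_0=m\tau\ge T/(2N)$. Leftover rounds join the last segment, and we drop their nonnegative contribution to (2). Let $D=\lfloor\log_2m\rfloor+1$, and let $\rho(i)$ be $i$ with its lowest binary 1 erased.

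Independently in each phase, draw $\chi$ uniformly from $\{1,\dots,J\}$, and draw the multi-scale walk
$$W_0=0,\qquad W_i=W_{\rho(i)}+\zeta_i\quad(1\le i\le m).$$
The $\zeta_i$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma=a/(64\sqrt D)$. In segment $i$ of the phase, for $k\ge1$, set
$$y_{k,t}=z_t+\operatorname{clip}_{a/8}\big(W_i+\epsilon\mathbf 1\{k=\chi\}\big).\tag{3}$$
The offset $z_t$ alternates between $a/4$ and $3a/4$ from one segment to the next over the whole horizon. Each change therefore shifts these arms' means by at least $a/4$, while $\phi_\chi$ stays optimal throughout the phase.

**Lemma 4.6 (Cost of one phase).** For a small absolute constant $c_1>0$, let
$$\epsilon=c_1\max\Big\{\Big(\frac J{T_0}\Big)^{1/2},\ \Big(\frac J{(\tau+D^2)T_0}\Big)^{1/3}\Big\}.$$
Averaged over the random environment, each phase contributes at least $\epsilon T_0/8$ to the right side of (2).

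**Proof of Theorem 4.1.** The bound on $M$ gives $\tau+D^2\le3T/M$. By the two lemmas, the average regret is at least
$$\frac{N\epsilon T_0}8\ge\frac{c_1}8\max\Big\{\Big(\frac{JNT}2\Big)^{1/2},\Big(\frac{JNMT}{12}\Big)^{1/3}\Big\}.$$
Some realization of the environment has regret at least this average. ∎

### 4.2 General Upper Bound

Fast mixing of the arms does not make every policy mix, since a policy may be periodic or keep its memory forever. The first lemma supplies what we need instead.

**Lemma 4.7 (Stationary environments).**

(a) With known kernels, every steady play has a policy that settles on it.

(b) For every table $r$, the limit $g(r)$ exists and does not depend on $b$. There is a measurable $h$ with $|h|\le2\ell$ such that, for all $b$ and $k$,
$$\gamma(b,k):=g(r)+h(b)-\mathbb E\big[X+h(b')\mid b,k\big]\in[0,5\ell].$$
Here $X$ and $b'$ are the reward and the next belief.

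(c) Every limit point, as $n\to\infty$, of the expected arm–state frequencies of $n$-round policies lies in $\Phi$. Moreover $g(r)=\max_{\phi\in\Phi}\langle\phi,r\rangle$.

For the next lemma, let $\|x\|^2=\frac1C\sum_ux_u^2$ and $q=\log_2(2w)$.

**Lemma 4.8 (Estimator).** Both $\Psi$ and $\Psi^-$ have the following properties.

(a) $\sum_u\Psi_u(x)=\sum_ux_u$.

(b) $\|\Psi(x)-\Psi(x')\|\le2q\|x-x'\|$. If $x$ has entries in $[0,1]$, then $|\Psi_u(x)|\le q$.

(c) Cut the circle into $m$ arcs, called pieces, and let $g$ be constant on each. Suppose $|\sum_{u\in U}(x_u-g_u)|\le\lambda\sqrt{|U|}$ for every subarc $U$ of a piece. Then
$$\|\Psi(x)-g\|^2\le72q^2\lambda^2\Big(\frac1w+\frac mC\Big).$$

**Lemma 4.9 (Small designs).** Let $d=KS$ and $H=\lfloor\log_2(dT|\Pi|)\rfloor+1$. Every $p$ with $\min p\ge1/(T|\Pi|)$ has a $(dH,8d^3H)$-design determined by $p$ and the vectors $\phi_\pi$.

**Lemma 4.10 (One cycle).** Condition on the history before a cycle that ends by round $T$. Suppose the change points and the two half boundaries cut its circle into $m$ pieces. Let
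$$\Delta(\pi)=\frac1C\sum_{u\in\mathbb Z_C}\big(g_u-\langle\phi_\pi,r_u\rangle\big)\ge0 .$$
Then:

(a) $|\hat G(\pi)|\le2\beta\kappa$, and $\mathbb E\hat G(\pi)$ is within $\beta\kappa/T$ of $E_p\Delta-\Delta(\pi)$.

(b) $\mathbb E[E_p\hat G^2]\le\beta\kappa\big((n+m)/C+E_p\Delta\big)$.

(c) The expected regret of the cycle is at most $2C\,E_p\Delta+O(n\ell)$.

**Proof Outline of Theorem 4.2.** Ignore the factors $\ell$, $\beta$, $\kappa$ and $\Gamma$. Starting policies costs $nT/C$. Tracking $N$ phases costs $NC/\eta$. The second moments in Lemma 4.10(b) cost $\eta(nT/C+M)$, plus a fraction of the regret itself. Balancing these terms gives $\sqrt{nNT}+(nNMT)^{1/3}$. The second moments are observable through $Q$, so doubling $R$ replaces knowledge of $M$. Appendix A.2 gives the details.

## 5 CONCLUSION

For known, time-invariant kernels, the $\sqrt{MT}$ rate of restarting can be improved to $\sqrt{NT}+(NMT)^{1/3}$ and no further, up to factors polynomial in $K$, $S$, $L$ and $\log T$. The second term is absent for one-state arms and already appears with three fast-mixing two-state arms.

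Our lower bound also applies to models with unknown or changing kernels, since these contain the hard instances. We have not proved a matching upper bound for those models in general. Adapting to unknown $N$, and the optimal dependence on $S$ and $L$, are also left open.

## A PROOF DETAIL

### A.1 Proofs for the Lower Bound

**Proof of Lemma 4.5.** Call a pull of arm $k\ge1$ in round $t$ *warm* if the previous pull of $k$ was in round $t-1$ and showed 0, or was in round $t-2$ and showed 1. Call it *cold* otherwise. Let $Z_c$ be the number of cold pulls.

*Step 1: cold pulls lose reward.* A warm pull has $s_{k,t-1}=0$, so it shows state 1 with conditional probability $1/2$. We have
$$P^n(0,1)=\tfrac13\big(1-(-\tfrac12)^n\big),\qquad P^n(1,1)=P^{n-1}(0,1).$$
Hence a cold pull, including the first pull of an arm, shows state 1 with conditional probability at most $3/8$. Extending the stationary chains to time 0, we obtain
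$$\mathbb E\sum_tX_t\le\frac T2+\mathbb E\sum_ty_{B_t,t}\mathbf 1\{s_{B_t,t-1}=0\}-\Big(\frac1{16}-a\Big)\mathbb EZ_c.\tag{4}$$

*Step 2: switches require cold pulls.* Suppose round $t$ is a warm switch to $k$. Then $k$ was not pulled in round $t-1$, so it was pulled in round $t-2$ and showed 1. Since $B_{t-1}\ne k=B_{t-2}$, round $t-1$ is also a switch.

If that switch is cold, charge $t$ to it. If it is warm, the same reasoning shows that round $t-2$ is a switch. This switch showed state 1, and we charge $t$ to it.

Thus $Z$ is at most $2Z_c$ plus the number of switches that show state 1. Every pull shows state 1 with conditional probability at most $1/2$. So $\mathbb EZ\le2\mathbb EZ_c+\frac12\mathbb EZ$, that is, $\mathbb EZ\le4\mathbb EZ_c$.

*Step 3: timing gains little.* Let $f(s)=\mathbf 1\{s=0\}-\frac23$, so that $Pf=-f/2$. Define
$$H_{k,t}=f(s_{k,t-1})\sum_{n=0}^{T-t}(-\tfrac12)^ny_{k,t+n},\qquad H_{k,T+1}=0 .$$
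Then $|H_{k,t}|\le\frac23\cdot\frac43a\le a$.

Let $\mathcal G_{t-1}$ be generated by the learner's random seed and all states and rewards up to time $t-1$. The arm $B_t$ is $\mathcal G_{t-1}$-measurable, and
$$\mathbb E[H_{k,t}-H_{k,t+1}\mid\mathcal G_{t-1}]=y_{k,t}f(s_{k,t-1}).$$
The sum of $H_{B_t,t}-H_{B_t,t+1}$ telescopes on each of the $Z$ maximal runs where $B_t$ is constant and nonzero. Therefore
$$\mathbb E\sum_ty_{B_t,t}f(s_{B_t,t-1})\le2a\,\mathbb EZ .$$
Since $\frac14(\frac1{16}-a)-2a\ge\frac1{128}$, inequality (4) yields
$$\mathbb E\sum_tX_t\le\frac T2+\frac23\,\mathbb E\sum_ty_{B_t,t}-\frac{\mathbb EZ}{128}.\tag{5}$$

*Step 4: the optimal gain.* Consider the policy that pulls arm $k$, except that it plays arm 0 once after each pull of $k$ that shows 1. From round 2 on, it pulls $k$ exactly when $s_{k,t-1}=0$. Its expected reward is then $\frac12+\frac23y_{k,t}$. By Lemma 4.7(c), its limiting frequencies form a vector $\phi_k\in\Phi$.

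Applying (5) to a constant table and letting $T\to\infty$ shows that $g_t=\frac12+\frac23\max_ky_{k,t}$. This proves the first claim, and (5) now gives (2). ∎

**Proof of Lemma 4.6.** Since $T_0\ge K/2$, a small $c_1$ ensures $\epsilon\le a/16$. Condition on the learner's seed, all state paths, and everything in earlier phases. These are independent of the current $\chi$ and $W$. The learner is now a deterministic function of the rewards in the phase.

*Step 1: truncation.* Let $i(t)$ be the segment of round $t$. If $|W_{i(t)}|\le a/16$, there is no clipping in (3), and $B_t\ne\chi$ implies $y_{\chi,t}-y_{B_t,t}\ge\epsilon$. So the phase contributes at least $\Lambda+Z'/128$, where $Z'$ counts its switches and
$$\Lambda=\tfrac23\epsilon\sum_t\mathbf 1\{B_t\ne\chi,\ |W_{i(t)}|\le a/16\}\le\epsilon T_0 .$$

Put $n_0=\lfloor128\epsilon T_0\rfloor$. Modify the learner so that, instead of making switch number $n_0+1$, it plays arm 0 for the rest of the phase. If the modification takes effect, the original learner has $Z'/128>\epsilon T_0$. It therefore suffices to bound $\mathbb E\Lambda$ from below for the modified learner.

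*Step 2: two information bounds.* Let $\mathbb P_k$ be the law of the rewards when $\chi=k$. Let $\mathbb P_0$ be their law when the $\epsilon$ term in (3) is omitted. All Bernoulli means lie in $[1/4,4/5]$, where a difference of at most $\epsilon$ gives divergence at most $7\epsilon^2$. Revealing $W$ and applying the chain rule gives
$$\sum_{k=1}^J\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le7\epsilon^2T_0.\tag{6}$$

For the second bound, let $F_i$ be the value of $B$ just before segment $i$, and put $F_0=0$. Instead of $W$, reveal
$$Y_i=W_i+\epsilon\mathbf 1\{F_i=\chi\}$$
at the start of segment $i$. Here $Y_0=0$, and $Y_i=W_i$ under $\mathbb P_0$. Let $Z_k$ count the switches into or out of $k$ in the phase.

Under $\mathbb P_k$, given the past, $Y_i$ is normal with variance $\sigma^2$ and mean
$$Y_{\rho(i)}+\epsilon\big(\mathbf 1\{F_i=k\}-\mathbf 1\{F_{\rho(i)}=k\}\big).$$
This differs from its law under $\mathbb P_0$ only if $\mathbf 1\{F_j=k\}\ne\mathbf 1\{F_{j+1}=k\}$ for some $j\in[\rho(i),i)$. Each $j$ lies in at most $D$ such intervals, because intervals of the same length are disjoint. Hence at most $D(Z_k+\mathbf 1\{F_1=k\})$ indices contribute, each by $\epsilon^2/(2\sigma^2)$.

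For a pull of arm $j\ge1$ in segment $i$, the argument of the clip is $Y_i$ under $\mathbb P_0$. Under $\mathbb P_k$ it is
$$Y_i+\epsilon\big(\mathbf 1\{j=k\}-\mathbf 1\{F_i=k\}\big).$$
These differ only in segments that contain a switch into or out of $k$, hence in at most $\tau Z_k$ rounds.

Since $\sum_k(Z_k+\mathbf 1\{F_1=k\})\le2n_0+1$, the chain rule gives
$$\sum_{k=1}^J\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le c_2(256\epsilon T_0+1)\,\epsilon^2(\tau+D^2)\tag{7}$$
for an absolute constant $c_2$.

*Step 3: testing.* If the first entry attains the maximum defining $\epsilon$, then (6) bounds the average divergence by $7c_1^2$. Otherwise (7) bounds it by $c_2(256c_1^3+c_1^2)$, using $\tau+D^2\le2T_0^2\le JT_0^2$. For small $c_1$, the average is at most $1/8$ in both cases.

By Pinsker's and Jensen's inequalities, $\mathbb P(B_t=\chi)\le\frac1J+\frac14\le\frac34$. Also $\operatorname{Var}W_i\le D\sigma^2$, so Chebyshev's inequality gives $\mathbb P(|W_i|>a/16)\le1/16$. Therefore
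$$\mathbb E\Lambda\ge\tfrac23\epsilon T_0\big(\tfrac14-\tfrac1{16}\big)=\epsilon T_0/8.\qquad∎$$

**Proof of Corollary 4.4.** Use (3) with $N=1$, $W\equiv0$ and $\epsilon=c_1\sqrt{J/\tau}$, where $\tau=\lfloor T/M\rfloor\ge K$. Condition on the solver's seeds and the state paths.

A fresh copy of the solver sees only arm 0 until its first pull of another arm. The time of that pull in each segment is therefore fixed. For $t\le M\tau$, it follows that $B_t$ is either 0 or a function of at most $\tau$ rewards from one fixed segment.

Apply (6) to that segment, with $\tau$ in place of $T_0$. As above, $\mathbb P(B_t=\chi)\le3/4$. By (2), the oracle's regret averaged over $\chi$ is at least $\epsilon M\tau/6=\Omega(\sqrt{KMT})$.

By Lemma 4.7(a) there are settling policies for $\phi_1,\dots,\phi_J$. With these, Theorem 4.2(b) bounds the regret of Algorithm 1 by
$$\tilde O\big(\sqrt{KT}+(KMT)^{1/3}\big)\le\tilde O\big(M^{-1/3}\sqrt{KMT}\big).$$
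Subtracting the oracle's regret proves the second claim. ∎

### A.2 Proofs for the Upper Bound

**Proof of Lemma 4.7.** We first show that a learner with belief $b$ can emulate any policy started from another belief $b^\circ$.

Suppose for now that each pull reveals the arm's whole path since the emulation began. For each arm $k$, draw an independent path started from $b^\circ_k$. Let the *virtual* path follow this path until it first meets the real one, and follow the real one afterward. By the strong Markov property, the virtual paths are independent chains started from $b^\circ$. The learner pulls the arms that the policy requests and reports the virtual states to it.

After $L$ steps, the laws of two copies of a chain overlap in mass at least $3/4$. By Cauchy–Schwarz, independent copies then coincide with probability at least $9/(16S)\ge1/(2S)$. So the probability that some pair has not met after $j\ell$ steps is at most $T^{-10j}$ for $j\ge1$. The expected time until all pairs have met is at most $2\ell$.

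The actual learner sees only the current state. At each pull, it samples the missing part of the path from its conditional law given that state and the previously observed one. For its first pull of arm $k$, it uses the initial law $b_k$ instead of a previous observation.

In both experiments, given everything generated so far, the unrevealed paths are independent chains started from their last observed states or initial laws. By induction on the pulls, the two experiments have the same law.

(a) Draw $b^\circ$ from the initial law of the steady play, and emulate the play's conditional law of actions.

(b) Emulation gives $|V_n(b)-V_n(b^\circ)|\le2\ell$. The sequence $\max_bV_n(b)$ is subadditive and $\min_bV_n(b)$ is superadditive. By Fekete's lemma they have a common rate $g$, and $|V_n(b)-ng|\le2\ell$.

Let $h=\liminf_n(V_n-ng)$. Taking lower limits in
$$V_{n+1}(b)-ng\ge\mathbb E\big[X+V_n(b')-ng\mid b,k\big]$$
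gives $\gamma\ge0$. Also $\gamma\le1+4\ell\le5\ell$.

(c) The belief space is compact and its transitions are weakly continuous. Take a weak limit $\nu$ of the averaged laws of the belief–arm pair along a subsequence. One transition from $\nu$ reproduces its belief marginal. Starting from that marginal and drawing arms from $\nu(\cdot\mid b)$ gives a steady play with the limiting frequencies.

Applied to optimal $n$-round policies, this yields a $\phi\in\Phi$ with $\langle\phi,r\rangle=g(r)$. Conversely, $n\langle\phi,r\rangle\le\max_bV_n(b)$ for every $\phi\in\Phi$. ∎

**Proof of Lemma 4.8.** By symmetry it suffices to treat $\Psi$.

(a) Each parenthesis in (1) sums to zero over $u$.

(b) Averaging, clipping and the map $x\mapsto d_{\cdot,v}(x)$ are all 1-Lipschitz in $\|\cdot\|$. There are $q-1$ scales, so $\Psi$ is $(2q-1)$-Lipschitz. If $x$ has entries in $[0,1]$, then $|e_{u,v}|\le1/2$, which gives $|\Psi_u|\le q$.

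(c) Put $\xi=x-g$. Since $\xi_u=\bar\xi_{u,w}+\sum_vd_{u,v}(\xi)$,
$$\Psi_u(x)-g_u=\bar\xi_{u,w}+\sum_v\big(d_{u,v}(\xi)-e_{u,v}\big)+\sum_v\frac1w\sum_{j=0}^{w-1}e_{u+j,v}.\tag{8}$$
We show that each of these $2q-1$ terms has squared norm at most $18\lambda^2(1/w+m/C)$. The triangle inequality then proves the claim.

Let $k_{u,n}$ be the number of cuts inside the arc of length $n$ starting at $u$. Its average over $u$ is at most $nm/C$. By Cauchy–Schwarz, the sum of $\xi$ on that arc has absolute value at most $\lambda\sqrt{(k_{u,n}+1)n}$.

*First term.* We have $\bar\xi_{u,w}^2\le\lambda^2(k_{u,w}+1)/w$. Average over $u$.

*Second group.* Let $k=k_{u,2v}$. If $k=0$, then $d_{u,v}(x)=d_{u,v}(\xi)$ and no clipping occurs, so the term vanishes. Otherwise its absolute value is at most
$$\lambda(\sqrt{k+1}+1)/\sqrt v\le3\lambda\sqrt{k/v}.$$
Its mean square is therefore at most $18\lambda^2m/C$.

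*Third group.* Let $k=k_{u,2w}$. At most $\min\{w,2vk\}\le\sqrt{2vkw}$ indices $j$ have a cut in their window of length $2v$. Together they contribute at most $\lambda\sqrt{2kw}$ to $|\sum_je_{u+j,v}|$.

The other indices form at most $k+1$ runs, on which
$$e_{u+j,v}=\tfrac12(\bar\xi_{u+j,v}-\bar\xi_{u+j+v,v}).$$
On a run of length $n$, cancellation leaves $2\min\{n,v\}$ terms, each of size at most $\lambda/(2\sqrt v)$. The run thus contributes at most $\lambda\sqrt n$, and all runs together at most $\lambda\sqrt{(k+1)w}$.

The term in (8) is therefore at most $3\lambda\sqrt{(k+1)/w}$ in absolute value. Its mean square is at most $9\lambda^2(1/w+2m/C)$. ∎

**Proof of Lemma 4.9.** The functions on $\Pi$ that are linear in $\phi_\pi$ form a space of dimension at most $d$. It contains the constants, because each $\phi_\pi$ sums to 1. Give this space the norm $E_p|f|$.

Auerbach's lemma provides a basis $(f_i)$ of unit vectors in which every coordinate of any $f$ has absolute value at most the norm of $f$. Put $\varsigma(\pi)=\sum_i|f_i(\pi)|$. Then
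$$|f(\pi)|\le\varsigma(\pi)E_p|f|,\qquad E_p\varsigma\le d,\qquad 1\le\varsigma\le dT|\Pi| .$$

For $1\le i\le H$, let $\Pi_i=\{\pi:2^{i-1}\le\varsigma(\pi)<2^i\}$. From each nonempty class, choose as probes policies whose vectors form a maximum-volume basis of that class's span. There are at most $d$ of them. By Cramer's rule, they express every vector of the class with coefficients in $[-1,1]$. This defines $c_j(\pi)$, and gives (D1) and $|\hat G|\le d\max_j|G_j|$.

Give each probe from $\Pi_i$ the weight $\alpha_j=2^{-i}/(4dH)$. Then $\sum_j\alpha_j\varsigma(\pi_j)\le1/4$, which gives (D2) and $\sum_j\alpha_j\le1/4$. Finally, $p(\Pi_i)\le d2^{1-i}$ by Markov's inequality, so
$$E_p\hat G^2\le\sum_ip(\Pi_i)\,d\sum_{j:\pi_j\in\Pi_i}G_j^2\le8d^3H\sum_j\alpha_jG_j^2.\qquad∎$$

**Proof of Lemma 4.10.** For $\pi\in\Pi$, define an ideal reward sequence $x^\pi$ on the circle. Run independent copies of the steady play of $\pi$ on the two halves, and draw rewards from the true laws. Then $\mathbb Ex^\pi_u=\langle\phi_\pi,r_u\rangle$.

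Call a position *settled* if it is not among the first $\ell$ of its stretch. Each of the two terms of $G_j$ uses only settled positions of one stretch. That stretch has length at most $C/2$, so it contains at most two runs of its policy. Given $I$ and the rotation, the rewards used by the term are therefore within total variation $2T^{-10}$ of the ideal sequence on the same arc. Below, $q\le\log_2T$.

(a) By Lemma 4.8(b), $|G_j|\le2q$, and (D3) gives the bound on $|\hat G|$. The position $u$ is uniform and independent of $I$. Lemma 4.8(a) thus gives
$$\mathbb EG_j=E_p\Delta-\Delta(\pi_j)+O(qT^{-10}).$$
The function $E_p\Delta-\Delta(\pi)$ is linear in $\phi_\pi$, so (D1) and (D3) complete the proof.

(b) In the ideal sequence, let $\gamma_u$ be the quantity of Lemma 4.7(b) for the table, belief and arm at position $u$. Stationarity gives $\mathbb E\gamma_u=g_u-\langle\phi_\pi,r_u\rangle$. Hence $\mathbb E\|\gamma\|^2\le5\ell\Delta(\pi)$.

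Within a piece, $x^\pi_u+\gamma_u-g_u$ is a telescoping difference of $h$ plus a martingale difference bounded by $5\ell$. Apply Azuma's inequality and a union bound over the at most $T^2$ subarcs $U$ of pieces. With probability at least $1-2T^{-6}$, all of them satisfy
$$\Big|\sum_{u\in U}(x_u^\pi+\gamma_u-g_u)\Big|\le4\ell+20\ell\sqrt{|U|\ln T}\le\lambda\sqrt{|U|}.$$

On this event, apply Lemma 4.8(c) to $x^\pi+\gamma$, and then remove $\gamma$ using Lemma 4.8(b). Off the event, use $|\Psi_u(x^\pi)|\le q$. This gives
$$\mathbb E\|\Psi(x^\pi)-g\|^2=O(\ell^2\ln^3T)\Big(\frac1w+\frac mC+\Delta(\pi)\Big),$$
and the same bound holds for $\Psi^-$.

Now write
$$G_j=(\Psi_{u+\ell+1}-g_{u+\ell+1})-(\Psi^-_u-g_u)+(g_{u+\ell+1}-g_u).$$
The last term has mean square at most $(\ell+1)m/C$. The total variation errors are absorbed because $m/C\ge1/T$. Thus
$$\mathbb EG_j^2=O(\ell^2\ln^3T)\Big(\frac1{w_j}+\frac mC+\Delta(\pi_j)+E_p\Delta\Big).$$
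Multiply by $\alpha_j$ and sum. The claim follows from $w_j\ge\alpha_jC/4$, (D2) and (D3).

(c) There are $O(n\ell)$ warm-up or unsettled rounds. By the uniform rotation, the settled positions of probe $j$ cost $\lceil\alpha_jC\rceil\Delta(\pi_j)$ in expectation. Those of the reference cost at most $C\,E_p\Delta$. The total variation errors add at most 1. Now apply (D2). ∎

**Proof of Theorem 4.2.** Suppose that for each phase some $\pi\in\Pi$ satisfies $g_t-\langle\phi_\pi,r_t\rangle\le1/T$ throughout that phase. We show that
$$\mathcal R(T)=O(\beta\kappa\ell\Gamma R^*),\qquad R^*=\max\{\sqrt{nNT},(nNMT)^{1/3}\}.\tag{9}$$

*Step 1: tracking.* Consider an epoch with $R\le T$, and condition on the history before it. We have $\eta\beta\kappa\le1/2$, so $|\eta\hat G|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\eta\big(\hat G(\pi)-E_p\hat G\big)\le\ln\frac{p'(\pi)}{p(\pi)}+\eta^2E_p\hat G^2+\frac2T .$$

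In cycle $i$, apply this to the good policy $\pi_i^*$ of the phase in which the cycle starts. Sum over the complete cycles of the epoch. The logarithms telescope to at most $\Gamma$ per phase. At most $N-1$ cycles cross a phase boundary, so $\sum_i\Delta_i(\pi_i^*)\le N$.

Let $\Xi=\eta\,\mathbb E\sum_iE_{p_i}\Delta_i$. Whether a cycle is played is determined by its past. Lemma 4.10(a) therefore yields
$$\Xi\le N\Gamma+N+3+\mathbb EQ\le5N\Gamma+\mathbb EQ,\tag{10}$$
where $Q$ denotes the final value in the epoch.

*Step 2: regret of an epoch.* A cycle adds at most 1 to $Q$. Hence $Q\le24N\Gamma+1$ and $\Xi\le30N\Gamma$. Also $8n\ell T/R\le C\le10n\ell T/R$. By Lemma 4.10(c), the epoch's expected regret, including a possible incomplete last cycle, is at most
$$\frac{2C\Xi}\eta+O\Big(\frac{n\ell T}C\Big)+C+2\ell=O(\beta\kappa\ell\Gamma R).$$
An epoch with $R>T$ satisfies this bound trivially.

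*Step 3: the guess stops growing.* Suppose $R^*\le R\le T$. There are at most $T/C$ complete cycles, so
$$\sum_i(n+m_i)\le3nT/C+M\le R+M .$$
Lemma 4.10(b) gives
$$\mathbb EQ\le\eta^2\beta\kappa\frac{R+M}C+\frac\Xi2\le\frac N{32}\Big(\frac{nNT}{R^2}+\frac{nNMT}{R^3}\Big)+\frac\Xi2\le\frac N{16}+\frac\Xi2 .$$
Together with (10), this implies $\mathbb EQ\le6N\Gamma$. By Markov's inequality, another epoch follows with conditional probability at most $1/4$. Since the guesses only double, their expected sum is $O(R^*)$. Step 2 now proves (9).

*Step 4: the two cases.* For part (b), use the given policies and the $(J,4)$-design.

For part (a), take $\ell=\ell_0$ and a $1/T$-net of $\Phi$ in the $\ell_1$ norm with at most $(3T)^{KS}$ points. Lemma 4.7(a) supplies a settling policy for each point, and Lemma 4.9 supplies the designs. The quantities $n$, $\beta$, $\kappa$, $\ell$ and $\Gamma$ are then all polynomial in $K$, $S$, $L$ and $\log T$. ∎

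Corollary 4.3 follows by combining Theorems 4.1 and 4.2(a).
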